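# MULTIPLICATIVE DIFFUSIONS: DIMENSION-FREE CONVERGENCE FROM TWO NOISE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiplicative diffusion models noise data in $\mathbb R^d$ by rotations generated by $d$ Gaussian skew-symmetric matrices. This number is meant to make the noise span every tangent space of the sphere, and it costs of order $d^3$ coefficients. We ask how many matrices are needed for a convergence rate that does not deteriorate with $d$. The answer is two. Moreover, once the number $m$ of matrices exceeds an absolute constant, the optimal $L^2$ rate is, with high probability, exactly twice the smallest eigenvalue of the Itô drift matrix. It equals $(1-m^{-1/2})^2+o(1)$. Both results control spherical harmonics of all degrees, whereas known dimension-free results for boundedly many random rotations stop near degree $d^{1/3}$. The main tool is an uncertainty principle on the Gaussian space of the noise matrices.

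## 1 INTRODUCTION

Gruhlke, Resseguier and Talla (2026), hereafter GRT, build a generative model on a linear Stratonovich equation with skew-symmetric noise. They prove exponential convergence to the latent distribution under a rank condition, which requires at least $d-1$ noise matrices. They identify the size of the resulting tensor as the obstacle to high-dimensional applications, and they expect weaker conditions to give slower convergence.

We keep their Gaussian matrices and let their number $m$ be arbitrary. The contributions are as follows.

**Two matrices suffice:** With $m=2$, the noise spans only two of the $d-1$ tangent directions. The convergence rate is nevertheless bounded below by an absolute constant.

**The exact rate:** For $m\ge m_0$, the slowest mode of the whole Fokker-Planck equation is a linear function. The rate is therefore computed from one $d\times d$ matrix. For the tensor of GRT it tends to $1$.

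**An uncertainty principle:** We treat a slow mode as a function of the noise matrices and compare it with its Fourier transform. This gives a short proof of a sharp bound in low degrees, and it also drives the two results above.

## 2 MULTIPLICATIVE FORWARD DIFFUSION

### 2.1 FORWARD SDE AND ITS RATE

Let $G^1,\dots,G^m$ be independent skew-symmetric $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries above the diagonal. They are sampled once. The forward SDE and its Fokker-Planck equation are

$$dx_s=\frac1{\sqrt m}\sum_{k=1}^mG^kx_s\circ dW^k_s,\qquad \partial_sp_s=\frac1{2m}\sum_{k=1}^m(G^kx\cdot\nabla)^2p_s. \tag{2.1}$$

For $m=d$, this is the tensor (6.1) of GRT, up to a scalar factor tending to $1$. The latent density $p_\infty$ is the rotational average of $p_0$. Let $\alpha^*$ be the largest $\alpha$ such that

$$\|p_s-p_\infty\|^2_{L^2(\mathbb R^d)}\le e^{-\alpha s}\|p_0-p_\infty\|^2_{L^2(\mathbb R^d)} \tag{2.2}$$

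for all $s\ge0$ and all densities $p_0\in L^2$.

For a unitary representation $\rho$ of $SO(d)$, we use the same letter for its derivative and set

$$H_\rho=-\sum_{k=1}^m\rho(G^k)^2,\qquad\lambda(\rho)=\lambda_{\min}(H_\rho).$$

The *degree* of an irreducible $\rho$ is the least $\ell$ such that it occurs in $(\mathbb C^d)^{\otimes\ell}$. We write $\lambda_\ell=\lambda(\mathcal H_\ell)$, where $\mathcal H_\ell$ is the space of spherical harmonics of degree $\ell$. Expanding in harmonics on each sphere gives

$$\alpha^*=\frac1m\inf_{\ell\ge1}\lambda_\ell,\qquad\frac{\lambda_1}m=2\lambda_{\min}(S),\qquad S:=\frac1{2m}\sum_kG^k(G^k)^{\mathsf T}. \tag{2.3}$$

The Itô drift of equation 2.1 is $-Sx$.

### 2.2 WHAT THE RANK CONDITION GIVES

The rate bound of GRT vanishes as soon as some orthonormal pair satisfies $y\cdot G^kx=0$ for all $k$. These are $m$ linear equations in $x\wedge y$, and a classical parity argument applies. The Grassmannian of planes in dimension $2^j+1$ has dimension $2^{j+1}-2$. Its degree is the Catalan number of index $2^j-1$, which is odd. A real solution therefore exists whenever $d>2^j$ and $m\le2^{j+1}-2$.

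In particular, even for $m=d$, no tensor satisfies the rank condition unless $d$ or $d+1$ is a power of two. Proposition J.1 of GRT verifies the condition almost surely at each fixed $x$, but not at all $x$ simultaneously. A different mechanism is thus needed for their own tensor too.

## 3 DIMENSION-FREE CONVERGENCE

Below, "with high probability" means with probability tending to $1$ as $d\to\infty$.

### 3.1 TWO NOISE MATRICES

**Theorem 3.1.1.** *There is an absolute constant $c>0$ such that, for any $m=m(d)\ge2$, we have $\alpha^*\ge c$ with high probability.*

The proof is given in Section E. Thus $d(d-1)$ Gaussian coefficients and two Brownian motions are enough. The number two is optimal: for $m=1$, the quantity $\|G^1x_s\|$ is conserved and $\alpha^*=0$.

### 3.2 THE EXACT RATE

Section K of GRT shows that $S$ governs the mean of the process, and that in general it does not govern the law. For Gaussian matrices it governs both.

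**Theorem 3.2.1.** *There is an absolute constant $m_0$ with the following property. For any $m=m(d)\ge m_0$, with high probability, $\lambda_\ell\ge\frac32m$ for every $\ell\ge2$, and*

$$\alpha^*=2\lambda_{\min}(S).$$

*Moreover, $\alpha^*-(1-m^{-1/2})^2\to0$ in probability.*

The proof is given in Section F. In particular, a bounded number of matrices achieves any prescribed fraction of the rate of the full tensor.

### 3.3 LOW DEGREES

Both theorems start from the following bound, proved in Section C.

**Theorem 3.3.1.** *There is an absolute constant $C_0$ with the following property. Fix $m\ge2$ and $\varepsilon>0$, and let $d$ be large. For each irreducible $\rho$ of degree $1\le\ell\le d^{1/3}$, with probability at least $1-1/\dim\rho$,*

$$\lambda(\rho)\ge\max\left\{(\sqrt m-1)^2,\ \frac{\ell(m-1)^2}{m+C_0\ell\sqrt m}\right\}-\varepsilon. \tag{3.1}$$

The first term is the limit of $\lambda_1$.

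## 4 WORKFLOW OF THE PROOFS

Suppose that $H_\rho$ has a small eigenvalue with probability at least $1/\dim\rho$. Then $F=e^{-\beta H_\rho/2}$, with $\beta$ of order $\log\dim\rho$, is a low-energy function of the noise matrices. Its rotational symmetry forces its Fourier transform to have high energy (Section B). We contradict this in different ways in different ranges.

1. For $\ell\le d^{1/3}$, the function $F$ is too smooth for its Fourier transform to concentrate on atypical matrices.
2. For $\ell\le\exp(d^{1/4})$ and two matrices, we show that the generators of $\mathfrak{so}(d)$ have very small matrix elements between low-energy states.
3. For the exact rate in this range, we use the same commutator to show that a smooth low-energy state cannot be nearly annihilated by several further noise matrices.

Degrees above $\exp(d^{1/4})$ are treated deterministically, with iterated brackets.

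## 5 RELATED WORKS

The bracket condition of Hörmander (1967) gives a positive gap on a fixed sphere, without control of the dimension. Banchi et al. (2017) study generators of this kind in tensor representations. Theorem 3.2.1 is analogous to two results on graphs: the one-particle walk determines the gap of the interchange process (Caputo et al., 2010), and a random regular graph has nearly the gap of its free model (Friedman, 2008).

For discrete rotations, Bourgain & Gamburd (2012) prove a gap over all representations for algebraic generators of a dense subgroup, with a dimension-dependent constant. Building on Baer & Haah (2026), Anshu et al. (2026) construct dimension-free expanders with 25 generators on $SU(2^n)$, and at most 5400 on any $SU(d)$. The logarithms of these generators give specially designed noise matrices with a dimension-free rate on odd-dimensional spheres. Our results concern typical matrices, the minimal number of them, and the exact rate.

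For boundedly many Haar unitaries, Magee & de la Salle (2024) and Chen et al. (2024) obtain sharp bounds, reaching representations of dimension $\exp(d^{1/3-\delta})$. Those methods do not cover all of $L^2$ of the sphere. We use continuous time in an essential way, and make no claim about the discrete problem.

Several ingredients are borrowed. The uncertainty inequality is of Robertson's (1929) type. Gaussian matrices are written with creation and annihilation operators, as in Bandeira et al. (2026). The passage from a gap to a design follows Brandão et al. (2016), and the use of group commutators follows Hörmander.

## 6 CONCLUSION AND DISCUSSION

For Gaussian tensors, the rank of the noise plays no role in obtaining a dimension-free $L^2$ rate. Two matrices give such a rate, and boundedly many give almost the optimal one.

The results have limits. The constant $c$ given by the proof is very small, and $m_0$ is very large. For $2\le m<m_0$, the sharp value is proved only up to degree $d^{1/3}$, although we expect it in all degrees. The initial distance in equation 2.2 may grow with $d$, so we do not claim a bounded mixing time. Finally, we have not studied how $m$ affects the learning of the score.

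## REFERENCES

- A. Anshu, S. Balasubramanian, J. Haferkamp, A. W. Harrow, X. Tan. Depth-1 expanders on the unitary group and applications. arXiv:2609.01605, 2026.
- T. Baer, J. Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919, 2026.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- L. Banchi, D. Burgarth, M. J. Kastoryano. Driven quantum dynamics: will it blend? arXiv:1704.03041, 2017.
- A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
- A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
- J. Bourgain, A. Gamburd. A spectral gap theorem in SU(d). *J. Eur. Math. Soc.* 14, 2012.
- F. Brandão, A. W. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. *Comm. Math. Phys.* 346, 2016.
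- P. Caputo, T. Liggett, T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23, 2010.
- C.-F. Chen, J. Garza-Vargas, R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593, 2024.
- J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.
- R. Gruhlke, V. Resseguier, M. Talla. Multiplicative diffusion models: beyond Gaussian latents. 2026.
- L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.
- M. Magee, M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626, 2024.
- G. Pisier. *Introduction to Operator Space Theory*. Cambridge, 2003.
- H. P. Robertson. The uncertainty principle. *Phys. Rev.* 34, 1929.

# Appendix

## A NOTATION AND STANDARD TOOLS

### A.1 REPRESENTATIONS

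Throughout, $d$ is large and $C$ denotes an absolute constant that may change from line to line. Let $D=d(d-1)/2$. We declare the matrices $E_a=(e_ie_j^{\mathsf T}-e_je_i^{\mathsf T})/\sqrt d$, for $a=\{i<j\}$, to be an orthonormal basis of $\mathfrak{so}(d)$. The resulting norm $|X|$ and the operator norm satisfy $\|X\|\le|X|/\sqrt d$. We have $G^k=\sum_a\xi_{ka}E_a$, with $\xi$ standard Gaussian.

Let $\rho$ be irreducible of degree $\ell\ge1$, on a space $V$ of dimension $N\le d^\ell$. Define Hermitian operators and the Casimir eigenvalue $\kappa$ by

$$r_a=i\rho(E_a),\qquad A_k=\sum_a\xi_{ka}r_a,\qquad H=H_\rho=\sum_kA_k^2,\qquad\sum_ar_a^2=\kappa I.$$

Since $V\subset(\mathbb C^d)^{\otimes\ell}$, we have $\|\rho(X)\|\le\ell\|X\|$ and $\|\rho(g)-\rho(h)\|\le\ell\|g-h\|$. So $\lambda(\rho)^{1/2}$ and $\|H\|^{1/2}$ are $\ell/\sqrt d$-Lipschitz in $\xi$.

The operator $-d\sum_aE_a\otimes E_a$ is the flip minus $\sum_{i,j}e_ie_j^{\mathsf T}\otimes e_ie_j^{\mathsf T}$. All contractions vanish on $V$, by minimality of $\ell$. Hence

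$$\ell(d-\ell)/d\le\kappa\le\ell(\ell+d-2)/d. \tag{A.1}$$

For $V=\mathcal H_\ell$ the upper bound is an equality, and $\binom{\ell+d-2}{\ell}\le N\le\binom{\ell+d-1}{\ell}$. In that case,

$$\kappa\le\ell^2\le N,\qquad\log N\le\min\{\ell\log d,\ \ell+d,\ d\log(\ell+1)\},\qquad\sum_{\ell\ge1}\frac1{\dim\mathcal H_\ell}\le\frac1{d-3}. \tag{A.2}$$

Failure probabilities $1/N$ can therefore be summed over all $\mathcal H_\ell$. They can also be summed over all nontrivial irreducibles of bounded degree, which are bounded in number and have dimension at least $d$.

### A.2 RANDOM MATRICES

We use two results, both for fixed $m$.

**(R1)** (Bandeira et al., 2023, Theorem 2.10.) Let $z_1,\dots,z_m$ be free semicircular variables. For every noncommutative polynomial $P$, the norm $\|P(iG^1,\dots,iG^m)\|$ tends to $\|P(z_1,\dots,z_m)\|$ almost surely, and so does its expectation. Here $\|z_k\|=2$, and $\sum_kz_k^2$ has spectrum $[(\sqrt m-1)^2,(\sqrt m+1)^2]$.

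**(R2)** (Chen et al., 2024, Theorem 1.1, for linear polynomials.) For independent GUE matrices $M^k$ with entry variance $1/d$, and any $a_k\in\mathbb C^{d\times d}$,

$$\Big\|\sum_ka_k\otimes M^k\Big\|\le4\Big(\sum_k\|a_k\|^2\Big)^{1/2}$$

outside an event of probability exponentially small in $d$, uniformly in the $a_k$.

### A.3 GAUSSIAN INEQUALITIES

Let $\partial_{ka}=\partial/\partial\xi_{ka}$, with Gaussian adjoint $\partial_{ka}^*=\xi_{ka}-\partial_{ka}$. The number operator is $\mathsf N=\sum\partial_{ka}^*\partial_{ka}$. Let $Y\ge0$ be $L$-Lipschitz, and let $F$ be Hilbert-valued with $\mathbb E|F|^2=1$. Then

$$(\mathbb E[Y^2|F|^2])^{1/2}\le(\mathbb EY^2)^{1/2}+2L\langle F,\mathsf NF\rangle^{1/2}. \tag{A.3}$$

Indeed, the logarithmic Sobolev and Talagrand inequalities bound the 2-Wasserstein distance between the Gaussian measure and its reweighting by $|F|^2$ by $2\langle F,\mathsf NF\rangle^{1/2}$. If $F$ is a polynomial of degree at most $n$, with $n\ge1$, then also

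$$(\mathbb E[Y^{2q}|F|^2])^{1/2q}\le C_q(\mathbb EY+L\sqrt n). \tag{A.4}$$

This follows from Hölder's inequality with exponents $n+1$ and $1+1/n$, Gaussian concentration for $Y$, and the hypercontractive bound $\|F\|_{2+2/n}\le e$. See Bakry et al. (2014) for these inequalities.

## B AN UNCERTAINTY PRINCIPLE FOR THE GIBBS STATE

We work with functions $F(\xi)\in\mathrm{End}(V)$ and the inner product $\langle F,F'\rangle=\mathbb E\operatorname{Tr}F^*F'$. Operators on $V$ act by left multiplication. For such functions, $\|F\|$ denotes this Hilbert norm.

### B.1 THE GIBBS STATE

**Lemma B.1.1.** *Let $K(\xi)\ge0$ satisfy $\mathbb P(\lambda_{\min}(K)\le\lambda)\ge1/N$. For $\varepsilon>0$, set*

$$\beta=4\varepsilon^{-1}\log N,\qquad Z=\mathbb E\operatorname{Tr}e^{-\beta K},\qquad F=Z^{-1/2}e^{-\beta K/2}.$$

*Then $\|F\|=1$, $Z\ge e^{-\beta\lambda}/N$ and $\langle F,KF\rangle\le\lambda+\varepsilon$. If $K=K_0+\mu\sum_{k=1}^mA_k^2$, with $K_0\ge0$ constant and $\mu>0$, then*

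$$\langle F,\mathsf NF\rangle\le\beta\mu m\kappa/2.$$

*Proof.* The first two claims are immediate. They give $\|\mathbf 1_{K>\lambda+u}F\|^2\le\min(1,N^2e^{-\beta u})$. Integrating over $u>0$ yields $\langle F,KF\rangle\le\lambda+(2\log N+1)/\beta\le\lambda+\varepsilon$.

Cauchy-Schwarz gives $(e^{-u/2}-e^{-v/2})^2\le\frac14(u-v)(e^{-v}-e^{-u})$. In an eigenbasis of $K$, the derivative of a function of $K$ is $\partial K$ multiplied entrywise by divided differences. Therefore

$$\operatorname{Tr}(\partial e^{-\beta K/2})^2\le-\tfrac\beta4\operatorname{Tr}(\partial K\,\partial e^{-\beta K}).$$

Summing over the variables and integrating by parts gives $\langle F,\mathsf NF\rangle\le-\frac\beta4\mathbb E\operatorname{Tr}((\mathsf NK)F^2)$. Finally, $\mathsf NK=2\mu(\sum_kA_k^2-m\kappa)\ge-2\mu m\kappa$. $\square$

### B.2 THE CONJUGATE OPERATORS

The Gaussian Fourier transform $\mathcal F=i^{\mathsf N}$ is unitary and commutes with $\mathsf N$. Define

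$$B_k=\mathcal FA_k\mathcal F^{-1}=i\sum_ar_a(\xi_{ka}-2\partial_{ka}),\qquad J_k=i\sum_cr_cL_{kc},$$

where $L_{kc}$ differentiates in the variable $G^k$ in the direction $[E_c,G^k]$. Both operators are symmetric.

Write $[E_a,E_b]=\sum_cf_{abc}E_c$, with $f$ totally antisymmetric. Then $[r_a,r_b]=i\sum_cf_{abc}r_c$ and $L_{kc}=\sum_{a,b}f_{abc}\xi_{ka}\partial_{kb}$. Hence

$$[A_k,B_k]=2i\Big(\kappa-\sum_{a,b}[r_a,r_b]\xi_{ka}\partial_{kb}\Big)=2i(\kappa-J_k). \tag{B.1}$$

Call $F$ *equivariant* if conjugating all $G^k$ by $g\in SO(d)$ conjugates $F$ by $\rho(g)$.

**Lemma B.2.1.** *Let $F\ge0$ be equivariant and locally Lipschitz, with $\|F\|=1$ and a gradient of polynomial growth. Then*

$$(m-1)\kappa\le\operatorname{Im}\sum_k\langle A_kF,B_kF\rangle.$$

*Proof.* Differentiating the equivariance gives $i\sum_kL_{kc}F=[r_c,F]$. So $\sum_kJ_kF=\kappa F-\sum_cr_cFr_c$. By equation B.1,

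$$\operatorname{Im}\sum_k\langle A_kF,B_kF\rangle=(m-1)\kappa+\sum_c\mathbb E\operatorname{Tr}(Fr_cFr_c).$$

The last sum is nonnegative because $F\ge0$. $\square$

## C PROOF OF THEOREM 3.3.1: LOW DEGREES

We first show that, uniformly for $\ell\le d^{1/3}$,

$$\ell^{-2}\,\mathbb E\|H\|\le\min\{(\sqrt m+1)^2,\ m/\ell+C_0\sqrt m\}+o(1). \tag{C.1}$$

Let $M=\sum_k(G^k)^{\mathsf T}G^k$ and $Q=\sum_kG^k\otimes G^k$. The triangle inequality over tensor factors gives $\|H\|\le\ell^2\|M\|$. So (R1) gives the first bound.

Let $\tilde G$ be an independent copy of $G$. By Jensen's inequality and the rotation $(G,\tilde G)\mapsto(G+\tilde G,G-\tilde G)/\sqrt2$,

$$\mathbb E\|Q-\mathbb EQ\|\le2\,\mathbb E\Big\|\sum_k\tilde G^k\otimes G^k\Big\|\le C\sqrt m.$$

The last step uses (R2), since $iG^k$ has the law of $(M^k-\overline{M^k})/\sqrt2$. Also $\mathbb E\|M-\mathbb EM\|\le C\sqrt m$ by (R1). On the tensor power, $H$ is a sum of $\ell$ copies of $M$ and $\ell(\ell-1)$ copies of $-Q$. On $V$ its mean is $m\kappa$. Thus $\mathbb E\|H\|\le m\kappa+C_0\ell^2\sqrt m$. Since $\kappa/\ell\to1$ by equation A.1, the second bound follows.

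Now let $\lambda$ be the right side of equation 3.1, and suppose $\mathbb P(\lambda(\rho)\le\lambda)\ge1/N$. Apply Lemma B.1.1 to $K=H$, with accuracy $\varepsilon/2$. The resulting $F$ is equivariant, and $\langle F,\mathsf NF\rangle=O(\ell^2\log d)=o(d)$. Apply equation A.3 to $\hat F=\mathcal F^{-1}F$ and $Y=\|H\|^{1/2}$:

$$\Big(\sum_k\|B_kF\|^2\Big)^{1/2}=\langle\hat F,H\hat F\rangle^{1/2}\le(\mathbb E\|H\|)^{1/2}+o(\ell).$$

Lemma B.2.1 and Cauchy-Schwarz give

$$(m-1)\kappa\le(\lambda+\varepsilon/2)^{1/2}\big((\mathbb E\|H\|)^{1/2}+o(\ell)\big).$$

By equation C.1, this implies $\lambda+\varepsilon/2\ge\lambda+\varepsilon-o(1)$, a contradiction. $\square$

## D DESIGNS AND VERY HIGH DEGREES

In this section the noise matrices are fixed.

### D.1 COMPARISON WITH HAAR MEASURE

Let $g_t\in SO(d)$ solve $dg_t=\sqrt2\sum_kG^kg_t\circ dW^k_t$, with $g_0=I$. Then $\mathbb E\sigma(g_T)=e^{-TH_\sigma}$ for every representation $\sigma$. Call the matrices *$(r,T)$-mixing* if $T\lambda(\sigma)\ge3j\log d$ for every irreducible $\sigma$ of degree $1\le j\le r$.

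**Lemma D.1.1.** *If the matrices are $(r,T)$-mixing, every polynomial $\phi$ of degree at most $r$ that is nonnegative on $SO(d)$ satisfies*

$$\tfrac12\int\phi\,dg\le\mathbb E\phi(g_T)\le2\int\phi\,dg.$$

*Proof.* Expand $\phi(g)=\sum_\sigma\dim\sigma\,\operatorname{Tr}(\hat\phi(\sigma)\sigma(g))$. Positivity gives $\|\hat\phi(\sigma)\|\le\int\phi$. The squared dimensions of the irreducibles of degree $j$ sum to at most $d^{2j}$. So the relative error is at most $\sum_{j\ge1}d^{-j}\le1/2$. $\square$

### D.2 ITERATED BRACKETS

**Lemma D.2.1.** *Let $m=2$ and $T=108\log d$. Assume that $\|G^1\|,\|G^2\|\le3$, that $|G^1|^2\ge D/2$, and that the pair is $(4,T)$-mixing. Then $\lambda_\ell\ge d$ for every $\ell\ge\exp(d^{1/4})$.*

*Proof.* Otherwise some unit $f\in\mathcal H_\ell$ has $\|\rho(G^k)f\|\le\sqrt d$ for $k=1,2$. Set $u=\exp(-d^{1/8})$ and $j_0=\lceil\log^2d\rceil$. We claim that every bracket $X=[G^{k_j},[\dots,[G^{k_2},G^{k_1}]\dots]]$ of length $j\le2j_0+1$ satisfies

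$$\|\rho(X)f\|\le C^ju\ell. \tag{D.1}$$

Let $t=(u/\ell)^{1/j}$, so that $t\le u^2/d$. Let $h$ be the corresponding iterated group commutator of $e^{tG^{k_1}},\dots,e^{tG^{k_j}}$. It is a word of length at most $4^j$, so $\|\rho(h)f-f\|\le4^jt\sqrt d$.

By induction, the identity $aba^{-1}b^{-1}-I=[a-I,b-I]a^{-1}b^{-1}$ gives $\|h-I\|\le(6t)^j$ and $\|h-I-t^jX\|\le C^jt^{j+1}$. Comparing $\rho(h)$ with $\rho(e^{t^jX})$, we obtain

$$\|\rho(h)-I-t^j\rho(X)\|\le C^j(\ell t^{j+1}+\ell^2t^{2j})=C^j(ut+u^2).$$

Hence $t^j\|\rho(X)f\|\le C^ju^2$, which is equation D.1.

Consider the quartic polynomial $\phi(g)=\ell^{-2}\|\rho(gG^1g^{\mathsf T})f\|^2$. Its Haar integral is $|G^1|^2\kappa/(D\ell^2)\ge1/(2d)$. Its expectation at $g_T$ is the bilinear form $\ell^{-2}\langle\rho(X)f,\rho(X')f\rangle$ evaluated on $\exp(-TH_{\mathrm{Ad}\otimes\mathrm{Ad}})(G^1\otimes G^1)$.

The $j$-th power of $H_{\mathrm{Ad}\otimes\mathrm{Ad}}$ produces $8^j$ terms $\pm X\otimes X'$, with brackets of total length $2j+2$. Use equation D.1 for $j\le j_0$, and $\|\rho(X)\|\le\ell\|X\|$ for $j>j_0$. This gives

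$$\mathbb E\phi(g_T)\le Cu^2e^{CT}+C\sum_{j>j_0}\frac{(CT)^j}{j!}=o(1/d),$$

contradicting Lemma D.1.1. $\square$

The hypotheses of this lemma hold with high probability, by (R1), the law of large numbers and Theorem 3.3.1, since $(\sqrt2-1)^2>1/9$.

## E PROOF OF THEOREM 3.1.1: TWO NOISE MATRICES

Let $m=2$, $T=108\log d$, $\delta=10^{-3}$ and $\theta=2e^{2\delta T}/D$. Then $\theta\le d^{-7/4}$.

### E.1 MATRIX ELEMENTS AT LOW ENERGY

**Lemma E.1.1.** *If the pair is $(4,T)$-mixing, then $P=\mathbf 1_{H\le\delta}$ satisfies $\sum_a\|Pr_av\|^2\le\theta\kappa\|v\|^2$ for all $v\in V$.*

*Proof.* We bound the adjoint map. Take vectors $v_a$ in the range of $P$, and put $y_a=e^{TH}v_a$. By Jensen's inequality and Lemma D.1.1,

$$\Big\|\sum_ar_av_a\Big\|^2\le\mathbb E\Big\|\sum_a\rho(g_T)^{-1}r_a\rho(g_T)y_a\Big\|^2\le2\int\Big\|\sum_a\rho(g)^{-1}r_a\rho(g)y_a\Big\|^2dg.$$

By Schur orthogonality for the adjoint representation, the integral is $\frac\kappa D\sum_a\|y_a\|^2$. Finally, $\|y_a\|\le e^{\delta T}\|v_a\|$. $\square$

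### E.2 THE GAP

*Localization.* Let $\Omega$ be the set of $\xi$ such that $\|G^1\|,\|G^2\|\le5/2$ and $\lambda(\sigma)\ge4/25$ for all irreducibles of degrees $1$ to $4$. It has high probability by (R1) and Theorem 3.3.1. Define the conjugation-invariant function

$$U=\min\{1,\ 60\operatorname{dist}(\xi,\Omega)/\sqrt d\}.$$

Where $U<1$, the Lipschitz bounds of Section A.1 give $\|G^k\|\le3$ and $\lambda(\sigma)\ge1/9$. There the pair is $(4,T)$-mixing.

Let $\lambda\le\delta/10$ be a small absolute constant, chosen below. Take $V=\mathcal H_\ell$ with $1\le\ell\le\exp(d^{1/4})$, and suppose

$$\mathbb P(\Omega\cap\{\lambda_\ell\le\lambda\})\ge1/N. \tag{E.1}$$

Apply Lemma B.1.1 to $K=H+5\lambda U$, with $\varepsilon=\lambda$. Then $\beta\lambda=4\log N$, $Z\ge N^{-5}$ and $\langle F,HF\rangle\le2\lambda$. Lemma B.2.1 yields

$$\kappa\le2\lambda+2\Big|\sum_{k,a}\langle r_aA_kF,\partial_{ka}F\rangle\Big|. \tag{E.2}$$

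For fixed $\xi$, let $v_i$ be an orthonormal eigenbasis of $H$. Denote the eigenvalues of $H$ and $F$ by $h_i$ and $F_i$. Then

$$\partial_{ka}F=-10\log N\,(\partial_{ka}U)F+\dot F_{ka},\qquad(\dot F_{ka})_{ji}=(\partial_{ka}H)_{ji}\Delta_{ij},\qquad\Delta_{ij}=\frac{F_i-F_j}{h_i-h_j},$$

where $\Delta_{ij}=-\beta F_i/2$ if $h_i=h_j$. In all cases, $|\Delta_{ij}|\le\frac\beta2\max(F_i,F_j)$.

*The penalty term.* We have $\sum_k\|\sum_ar_a\partial_{ka}U\|^2\le(60\ell/d)^2$ pointwise. So this term contributes at most $600\sqrt{2\lambda}\,\ell\log N/d$ to the sum in equation E.2. Since $\log N\le\ell+d$, this is at most $C\sqrt\lambda\,\kappa$.

*The main term.* Put

$$u_{ij}^2=\sum_{k,a}|(r_aA_k)_{ji}|^2,\qquad w_{ij}^2=\sum_{k,a}|(\partial_{ka}H)_{ji}|^2.$$

The contribution of $\dot F$ is at most $\mathbb E\sum_{i,j}F_i|\Delta_{ij}|u_{ij}w_{ij}$. We have $w_{ij}=w_{ji}\le u_{ij}+u_{ji}$ and $\sum_ju_{ij}^2=\kappa h_i$.

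Moreover, $\partial_{ka}H=2r_aA_k+[A_k,r_a]$. The family $([A_k,r_a])_a$ is obtained from $(r_a)_a$ by a scalar matrix of norm $\|\operatorname{ad}G^k\|\le2\|G^k\|$. Where $U<1$, this and Lemma E.1.1 give, for $h_i\le\delta$,

$$\sum_jw_{ij}^2\le C\kappa,\qquad\sum_{j:\,h_j\le\delta}(u_{ij}^2+w_{ij}^2)\le C\theta\kappa. \tag{E.3}$$

Call $i$ *low* if $h_i+5\lambda U<5\lambda$. This implies $U<1$ and $h_i<5\lambda\le\delta/2$. There are three cases.

1. **$i$ is not low.** Then $F_i\le N^{-15/2}$, while every $F_j\le N^{5/2}$. Also $\mathbb E\sum_{i,j}u_{ij}w_{ij}\le2\kappa\,\mathbb E\operatorname{Tr}H=4\kappa^2N$. These terms total at most $2\beta\kappa^2N^{-4}=o(\kappa)$.

2. **$i$ is low and $h_j>\delta$.** Then $|\Delta_{ij}|\le2F_i/\delta$. By Cauchy-Schwarz in $j$ and equation E.3, these terms total at most $C\sqrt\lambda\,\kappa$.

3. **$i$ is low and $h_j\le\delta$.** Extend the sum to all $i,j$ with $h_i,h_j\le\delta$. Cauchy-Schwarz and the symmetry of $w$ bound it by $\beta(\sum F_i^2u_{ij}^2)^{1/2}(\sum F_i^2w_{ij}^2)^{1/2}$. By equation E.3, these terms total at most $C\beta\theta\kappa$. This is $o(\kappa)$, because $\log N\le2d^{5/4}$.

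*Conclusion.* Equation E.2 now reads $\kappa\le2\lambda+C\sqrt\lambda\,\kappa+o(\kappa)$, uniformly in $\ell$. Since $\kappa\ge1/2$, this is false for a small enough absolute $\lambda$. So equation E.1 fails for every $\ell\le\exp(d^{1/4})$. A union bound and Lemma D.2.1 show that $\inf_{\ell\ge1}\lambda_\ell\ge\lambda$ with high probability.

For general $m$, form $\lfloor m/2\rfloor$ disjoint pairs. By Markov's inequality, with high probability at least half of them satisfy this bound. The operators $H$ of the pairs are nonnegative and add up, so $\alpha^*\ge\lambda/6$. $\square$

## F PROOF OF THEOREM 3.2.1: THE EXACT RATE

Let $V=\mathcal H_\ell$, with $d^{1/3}\le\ell\le\exp(d^{1/4})$. Set $q=30000$ and

$$\eta=d^{-1/100},\qquad\tau=\frac1{\eta\sqrt\kappa},\qquad n=\lceil\eta^{-5}\log N\rceil,$$

$$\nu=1+\ell/d,\qquad R=1+\sqrt{n/d},\qquad\kappa'=4nR^2.$$

We have $\ell\nu/2\le\kappa\le\ell\nu$ and $\ell^{-1/2}\le\eta^{16}$. Equation A.2 gives $n\le\min(\eta^{-6}\ell,d^{3/2})$ and $R^2\le C\eta^{-5}\nu$. Substitution yields

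$$\nu^2n/d\le C\kappa,\qquad\nu\sqrt{\kappa'}\le\eta\kappa,\qquad\tau R(\sqrt{\kappa\kappa'}+\kappa)\le\eta\kappa. \tag{F.1}$$

In Sections F.1 and F.2, the operators $A,B,J,L_c$ refer to one Gaussian matrix $X$, and $\Phi$ is an $\mathrm{End}(V)$-valued polynomial of degree at most $n$ in $X$. Under conjugation of $X$, scalar polynomials of this degree split into irreducibles of degree at most $2n$. So equation A.1 gives

$$\sum_c\|L_c\Phi\|^2\le\kappa'\|\Phi\|^2. \tag{F.2}$$

Both lemmas below remain valid if $\Phi$ depends on further random parameters that are integrated in the norms.

### F.1 MOMENTS AFTER A HAAR ROTATION

**Lemma F.1.1.** *If $\|\Phi\|=1$, then*

$$\int\|B^q\rho(g)\Phi\|^2dg\le C\kappa^q,\qquad\int\|J^q\rho(g)\Phi\|^2dg\le C(\eta\kappa)^{2q}.$$

*Proof.* Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, and $\|\cdot\|_{2q}$ for the associated Schatten norm. By Schur's lemma, $\int\rho(g)^{-1}M\rho(g)\,dg=(\operatorname{tr}M)I$.

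*One generator.* The character of a plane rotation on the spaces $\mathcal H_\ell$ has generating function

$$\frac{1-t^2}{(1-tz)(1-t/z)(1-t)^{d-2}}=\frac{\sum_{j\in\mathbb Z}t^{|j|}z^j}{(1-t)^{d-2}}.$$

So $\sqrt d\,r_a$ has eigenvalues $|j|\le\ell$, with multiplicities $\binom{\ell-|j|+d-3}{d-3}$. Consecutive multiplicities have ratio at most $\ell/(\ell+d-3)$ as $|j|$ increases. Hence $\|r_a\|_{2q}\le C\nu/\sqrt d$.

*The operator $B$.* Let $Y(X)=\|\rho(X)\|_{2q}$. Any $X$ is conjugate to a combination of matrices $E_a$ with disjoint index pairs. The corresponding $r_a$ commute, and coordinate reflections show that their joint spectral distribution is invariant under sign changes. The scalar Khintchine inequality and Minkowski's inequality give $Y(X)\le C\nu|X|/\sqrt d$. Since $Y$ is a norm, this bounds its Lipschitz constant.

The noncommutative Khintchine inequality (Pisier, 2003, Section 9.8) gives $\mathbb EY\le C\|\sum_ar_a^2\|^{1/2}=C\sqrt\kappa$. By Schur's lemma, the first integral equals $\mathbb E[Y^{2q}\operatorname{Tr}\hat\Phi^*\hat\Phi]$, where $\hat\Phi=\mathcal F^{-1}\Phi$ has degree at most $n$. Equations A.4 and F.1 bound it by $C\kappa^q$.

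*The operator $J$.* The second integral equals

$$(-1)^q\sum_{a_1,\dots,a_{2q}}\operatorname{tr}(r_{a_1}\cdots r_{a_{2q}})\,\langle\Phi,L_{a_1}\cdots L_{a_{2q}}\Phi\rangle.$$

By reflection symmetry, a trace vanishes unless every coordinate occurs in an even number of the pairs $a_i$. At most $Cd^{2q}$ traces remain. By Hölder's inequality, each has modulus at most $C\nu^{2q}d^{-q}$. Cauchy-Schwarz and repeated use of equation F.2 bound the sum by $C\nu^{2q}\kappa'^q$. Equation F.1 concludes the proof. $\square$

### F.2 A NARROW SPECTRAL WINDOW

**Lemma F.2.1.** *Let $\Pi=e^{-\tau^2A^2/2}$. Then*

$$\|\Pi\Phi\|^2\le C\|\Phi\|\big(\eta\|\Phi\|+\eta\kappa^{-1/2}\|B\Phi\|+\kappa^{-1}\|J\Phi\|\big).$$

*Proof.* Let $t\sim\mathcal N(0,2\tau^2)$. Then $\Pi^2=\mathbb E_te^{itA}$. The operator

$$\Psi=\int_0^Ae^{-\tau^2y^2}dy=\mathbb E_t\frac{e^{itA}-I}{it}$$

has norm at most $1/\tau$. Put $J(t)=e^{-itA}Je^{itA}$. Duhamel's formula and equation B.1 give

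$$[\Psi,B]=2i\Big(\kappa\Pi^2-\mathbb E_t\int_0^1e^{itA}J(vt)\,dv\Big).$$

Taking the expectation in $\Phi$, we get

$$\kappa\|\Pi\Phi\|^2\le\|\Phi\|\Big(\tau^{-1}\|B\Phi\|+\mathbb E_t\int_0^1\|J(vt)\Phi\|\,dv\Big). \tag{F.3}$$

It remains to compare $J(t)$ with $J$. Write $r'_c=e^{-itA}r_ce^{itA}=\sum_bO_{cb}r_b$. The matrix $O$ is orthogonal and satisfies $\|O-I\|\le2|t|\|X\|$. Since $e^{itA}$ is equivariant, $iL_c(e^{itA})=[r_c,e^{itA}]$. Therefore

$$J(t)-J=\sum_c(r'_c-r_c)\,iL_c+\sum_cr'_c(r'_c-r_c).$$

For fixed $X$, the row and column formed by the $r'_c-r_c$ have norm at most $2|t|\|X\|\sqrt\kappa$. The row formed by the $r'_c$ has norm $\sqrt\kappa$. By equation A.3, multiplication by $\|X\|$ increases the norm of a polynomial of degree at most $n$ by a factor at most $CR$. Together with equation F.2, this gives

$$\|(J(t)-J)\Phi\|\le C|t|R(\sqrt{\kappa\kappa'}+\kappa)\|\Phi\|.$$

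Insert this in equation F.3, and use $\mathbb E|t|\le2\tau$ and equation F.1. $\square$

### F.3 INTERMEDIATE DEGREES

Let $m_2=3q$, and let $m_1\ge m_2$ be a large absolute constant. Set $m_*=m_1+m_2$ and $T=6\log d/m_1$. By Theorem 3.3.1, with high probability the first $m_1$ matrices satisfy $\lambda(\sigma)\ge jm_1/2$ in all degrees $1\le j\le4q$. They are then $(4q,T)$-mixing.

**Proposition F.3.1.** *Let $m=m_*$, and fix $(4q,T)$-mixing values of the first $m_1$ matrices. Then $\mathbb P(\lambda_\ell\le2m_*)<1/N$ over the remaining matrices.*

*Proof.* Let $H_0$ and $g_T$ be the operator and the diffusion of the fixed matrices. Call the other matrices $X_1,\dots,X_{m_2}$, with associated operators $A_j,B_j,J_j,\Pi_j$. Suppose the claim fails.

*A state that passes through all windows.* Let $\mu=\tau^2/\eta^2\le1$, so that $K=H_0+\mu\sum_jA_j^2\le H$. Lemma B.1.1, with $\varepsilon=1$, gives a unit $F$ with

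$$\langle F,KF\rangle\le2m_*+1\le5m_1,\qquad\langle F,\mathsf NF\rangle\le2m_2\eta^{-4}\log N\le2m_2\eta n.$$

Let $F_0=\mathbf 1_{H_0\le20m_1}\mathbf 1_{\mathsf N\le n}F$. This is a polynomial of degree at most $n$, and Markov's inequality gives $\|F-F_0\|\le1/2+o(1)$. Also $\|\Pi_jF-F\|\le\tau\|A_jF\|\le\eta\sqrt{5m_1}$. The $\Pi_j$ are contractions, so

$$\|\Pi_{m_2}\cdots\Pi_1F_0\|\ge1/3. \tag{F.4}$$

*No such state exists.* Write $e^{TH_0}F_0=bF_1$, with $\|F_1\|=1$ and $0<b\le e^{20m_1T}=d^{120}$. Define

$$\Phi_j=\Pi_j\cdots\Pi_1\rho(g_T)F_1,\qquad a_j=\|\Phi_j\|,$$

where the norm now includes the expectation over $g_T$. The sequence $a_j$ is nonincreasing, with $a_0=1$.

The function $\Phi_{j-1}$ is a polynomial of degree at most $n$ in $X_j$. Each $\Pi_i$ is a Gaussian average of the operators $\rho(e^{tX_i})$. So $\Phi_{j-1}$ is an average of functions $\rho(hg_T)F_1$, where $h$ depends on neither $X_j$ nor $g_T$.

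For fixed $X_1,\dots,X_{j-1}$ and $h$, the function

$$g\mapsto\|B_j^q\rho(hg)F_1\|^2=\big\|(\rho(hg)^{-1}B_j\rho(hg))^qF_1\big\|^2$$

is a nonnegative polynomial of degree at most $4q$. The same holds with $J_j$. Jensen's inequality, Lemma D.1.1, the invariance of Haar measure and Lemma F.1.1 give

$$\|B_j^q\Phi_{j-1}\|^{1/q}\le C\sqrt\kappa,\qquad\|J_j^q\Phi_{j-1}\|^{1/q}\le C\eta\kappa.$$

For a symmetric operator $M$ that preserves polynomials, Cauchy-Schwarz shows that $k\mapsto\|M^k\Phi\|$ is log-convex. Hence $\|M\Phi\|\le\|\Phi\|^{1-1/q}\|M^q\Phi\|^{1/q}$. Lemma F.2.1 now gives

$$a_j^2\le C\eta\,a_{j-1}^{2-1/q}.$$

As long as $a_{j-1}\ge\eta^{q/2}$, this implies $a_j^2\le\eta^{1/3}a_{j-1}^2$. After $m_2=3q$ steps, we therefore have $a_{m_2}\le\eta^{q/2}=d^{-150}$. Since $F_0=b\,\mathbb E[\rho(g_T)]F_1$, the left side of equation F.4 is at most $ba_{m_2}\le d^{-30}$. This is a contradiction. $\square$

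### F.4 END OF THE PROOF

First let $m=m_*$, with $m_1$ chosen large enough. With high probability, $\lambda_\ell\ge\frac74m_*$ for every $\ell\ge2$. This follows from equation A.2 and the three ranges:

- Theorem 3.3.1, for $2\le\ell\le d^{1/3}$;
- Proposition F.3.1, for $d^{1/3}\le\ell\le\exp(d^{1/4})$;
- Lemma D.2.1, applied to the first two matrices, for larger $\ell$.

Now let $m\ge m_0:=10m_*$, and form $\lfloor m/m_*\rfloor$ disjoint blocks of size $m_*$. By Markov's inequality, with high probability at least 99% of the blocks satisfy the bound above. Then, for all $\ell\ge2$,

$$\lambda_\ell\ge\tfrac74\cdot0.99\cdot0.9\,m\ge\tfrac32m.$$

On the other hand, $\lambda_1/m\le2\operatorname{Tr}(S)/d$, which tends to $1$ in probability. So the infimum in equation 2.3 is attained at $\ell=1$, and $\alpha^*=2\lambda_{\min}(S)$.

For fixed $m$, (R1) gives $\lambda_1/m\to(1-m^{-1/2})^2$. If $m\to\infty$, the same block argument with any fixed block size $k$ gives $\lambda_1/m\ge(1-k^{-1/2})^2-o(1)$ with high probability. Hence $\lambda_1/m\to1$ in probability. A general sequence $m(d)$ reduces to these two cases along subsequences. $\square$
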